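# Efficient quantile estimation for varying coefficient partially linear models with independent measurement errors of arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantile regression in a varying coefficient partially linear model in which some linear covariates are unknown functions of an ancillary variable and are observed with additive error. The measurement error is independent of the other variables. Its distribution is unknown and needs neither moments nor a density. We find the efficiency bound for the parametric coefficients and construct an estimator that attains it. We assume that the unknown functions have Hölder smoothness above half the dimension of their argument, that the design is nondegenerate with bounded conditional second moments, and that the conditional response density is Lipschitz in the response and bounded away from zero at the quantile. The measurement error enters the bound only through an inverse Fisher information, where earlier results have its covariance. In particular, it has no first-order cost if it has an atom or is uniform on a convex body. We also treat independent regression errors with finite Fisher information.

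*Key words and phrases.* Ancillary variables, errors-in-variables, Fisher information, quantile regression, semiparametric efficiency, varying coefficient models.

## 1 Introduction

A varying coefficient partially linear model keeps constant slopes for the covariates of main interest and lets the other slopes depend on an index. We study the version

$$Y=\beta^\top\xi(V)+\theta^\top W+\alpha(U)^\top X+\varepsilon, \tag{1.1}$$

where the first component of $X$ is 1 and the functions $\alpha$ and $\xi$ are unknown. In place of the covariate $\xi(V)$, one observes the ancillary variable $V$ and

$$\eta=\xi(V)+e. \tag{1.2}$$

When $\xi(V)$ is observed, quantile estimators for (1.1) are given by Wang, Zhu and Zhou (2009) and Kai, Li and Zou (2011), and Lee (2003) obtained an efficient estimator for $X=1$. Under (1.2), Cui, He and Zhu (2002) treated linear models and Zhou and Liang (2009) treated (1.1) by least squares. Related work on generated regressors includes Mammen, Rothe and Schienle (2012) and Bhattacharya (2020).

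The closest work is Zhang, Zhou, Cui and Xu (2018), henceforth ZZCX. They take $e$ independent of the response and covariates, smooth $\eta$ on $V$, and insert the fit in a quantile or composite quantile regression. Their Theorems 2 and 5 state root-$n$ normality for scalar $U$ and $V$, twice differentiable functions and design densities, and finite $\Sigma_e=\mathrm{Cov}(e)$. Calibration adds a term proportional to $\beta^\top\Sigma_e\beta$ to the variance. They give no lower bound, and their Remark 5 leaves the comparison with least squares open.

Ai and Chen (2012) give efficiency bounds and optimally weighted estimators for sequential moment restrictions with unknown functions. That framework uses (1.2) through $E(e\mid V)=0$, so it also involves $\Sigma_e$. Independence carries more information. This is familiar from adaptive estimation with exactly observed covariates; see Stone (1975), Bickel (1982) and Yu, Mammen and Park (2011).

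We determine how much information it carries in (1.1)–(1.2). We keep the independence assumption of ZZCX and work under the smoothness, design and density conditions of Section A.1. The results are as follows.

1. A single estimator is root-$n$ normal and efficient for *every* law of $e$. The factor $\beta^\top\Sigma_e\beta$ is replaced by an inverse Fisher information $\sigma^2$, which is always finite. When $\Sigma_e$ exists, $\sigma^2$ is strictly smaller unless $\beta^\top e$ is normal or constant.
2. No regular estimator does better, even if the law of $e$ is known. The bound equals the bound for exactly observed $\xi(V)$ if and only if $\sigma=0$.
3. The variables $U$ and $V$ may be multivariate. Hölder smoothness above half the dimension suffices for $\alpha$ and $\xi$, and it need not be known. The design densities, and the response density as a function of the covariates, need no smoothness.

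Several ingredients are borrowed. The variational definition of Fisher information is from Huber (1964), and our score fit follows Cox (1985) and Newey (1988). Hirshberg and Wager (2021) showed, for linear functionals of a conditional mean, that balancing weights remove smoothness requirements on the optimal weights; Newey and Robins (2018) use sample splitting to obtain fast remainder rates. In our problem the balance equations contain an unknown conditional density. We solve them by a recursion of Robbins–Monro (1951) type that uses a different density bandwidth at each resolution level.

Section 2 treats the quantile model and Section 3 treats independent regression errors. Section 4 compares asymptotic variances in two examples. Conditions and proofs are in the Appendix.

## 2 Semiparametric quantile regression

Let $\xi(V)\in\mathbb R^d$ and $X\in\mathbb R^p$, and write

$$O=(U,V,W,X),\qquad S=(\xi(V)^\top,W^\top)^\top,\qquad \gamma=(\beta^\top,\theta^\top)^\top\in\mathbb R^q .$$

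Put $\omega=(|X|^2+|W|^2)^{1/2}\ge1$. We observe $n$ independent copies of $(Y,\eta,O)$, with law $P$. Throughout, $e$ is independent of $(O,\varepsilon)$.

In this section $P(\varepsilon\le0\mid O)=\kappa$ for a fixed $\kappa\in(0,1)$. Let $f(\cdot\mid O)$ be the conditional density of $\varepsilon$, and set

$$f=f(0\mid O),\qquad \tau^2=\kappa(1-\kappa),\qquad R(t)=R_*(t)=\kappa-I\{t\le0\}.$$

For any law of $e$, define

$$\mathcal J_e(b)=\inf\{\mathrm{Var}\,\psi(e):\ \psi\in C_c^\infty(\mathbb R^d),\ E\nabla\psi(e)=b\},\qquad \sigma^2=\mathcal J_e(\beta). \tag{2.1}$$

By Lemma A.1, $\sigma^2$ is finite, and centered minimizing sequences converge in $L_2$ to a function $\psi_*(e)$.

Let $\mathcal M$ be the set of square integrable $m(O)$ with $E(mfX\mid U)=0$, and put $\lambda_m(V)=E(mf\mid V)$. For $s\ge0$, define the symmetric matrix $\Sigma(s)$ by

$$\mathbf c^\top\Sigma(s)\mathbf c=\inf\{\tau^2Em^2+sE\lambda_m^2:\ m\in\mathcal M,\ E(mfS)=\mathbf c\}. \tag{2.2}$$

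We shall show that $\Sigma_*=\Sigma(\sigma^2)$ is the efficiency bound. By Lemma A.2 it is positive definite, and for $s=\sigma^2$ the infimum is attained at $\mathbf c^\top m_*$ for a vector function $m_*(O)$.

### 2.1 Covariate calibration

Set

$$L=\lceil\log n\rceil,\qquad N=\lfloor n/L^4\rfloor,\qquad \delta_n=\exp(-\sqrt{\log n}),\qquad r_n=\delta_n^{1/2}n^{-1/4}.$$

Auxiliary quantities are computed on disjoint batches of $N$ observations. We write $\mathbb P_N$ for a batch average, and each step uses a new batch. At most $2L^3+5$ batches are needed, so $n'=n\{1-o(1)\}$ observations remain for the final step.

Let $Z$ be $U$ or $V$, with values in $[0,1]^{d_Z}$. Let $k_0$ be the least power of $2^{d_Z}$ that is at least $\delta_n\sqrt n$. Put $k_j=2^{jd_Z}k_0$, and let $J$ be the first index with $k_J\ge\delta_nn$. Divide $[0,1]^{d_Z}$ into $k_j$ equal cubes. Let $\mathcal P_j$ consist of the functions that are polynomials of degree at most $d_Z$ on each cube. The same symbol is used for vectors of such functions, and the dependence on $Z$ is suppressed.

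Let $\rho(t)=(1+t^2)^{1/2}$. A constant can be moved from $e$ to $\xi$ and absorbed in the first component of $\alpha$ without changing $\gamma$ or $\Sigma_*$. We may therefore assume $E\rho'(e_l)=0$ for each $l$, which requires no moments. Define

$$\tilde\xi_l\in\arg\min\{\mathbb P_N\,\rho(\eta_l-g(V)):\ g\in\mathcal P_0,\ \|g\|_\infty\le L\},\qquad l=1,\dots,d. \tag{2.3}$$

With $\tilde S=(\tilde\xi(V)^\top,W^\top)^\top$ and $\rho_\kappa(t)=t(\kappa-I\{t<0\})$, let $(\tilde\gamma,\tilde\alpha)$ minimize

$$\mathbb P_N\,\omega^{-1}\rho_\kappa\{Y-h^\top\tilde S-a(U)^\top X\} \tag{2.4}$$

over $|h|\le L$ and $a\in\mathcal P_0$ with $\|a\|_\infty\le L$.

A *bounded class* is a family of distributions that satisfy the stated conditions with common constants and whose laws of $e$ form a tight family. A single distribution satisfying the conditions is a bounded class.

**Theorem 1.** *Under conditions* (C1)–(C4), *there is a constant $C$ such that, with probability tending to one uniformly over a bounded class,*

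$$|\tilde\gamma-\gamma|+\|\tilde\alpha-\alpha\|_2+\|\tilde\xi-\xi\|_2\le L^Cr_n,\qquad \|\tilde\alpha-\alpha\|_\infty+\|\tilde\xi-\xi\|_\infty\le L^C\delta_n .$$

### 2.2 Estimation and main results

Put $\tilde e=\eta-\tilde\xi(V)$ and $\tilde\varepsilon=Y-\tilde\gamma^\top\tilde S-\tilde\alpha(U)^\top X$. We correct $\tilde\gamma$ in three stages.

*Score of the measurement error.* Fix $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R^d)$ whose span is dense in $C_c^\infty$ for the norm $\|\psi\|_\infty+\|\nabla\psi\|_\infty$. Scale them so that they and their first two derivatives are bounded by 1. Write $\boldsymbol\psi=(\psi_1,\dots,\psi_L)^\top$, and let $\hat x$ minimize

$$\mathbb P_N\big[x^\top\{\boldsymbol\psi(\tilde e)-\mathbb P_N\boldsymbol\psi(\tilde e)\}\big]^2+|x|^2/L\quad\text{subject to}\quad\sum_{i=1}^Lx_i\,\mathbb P_N\nabla\psi_i(\tilde e)=\tilde\beta. \tag{2.5}$$

Using the same batch, set $\hat\psi=\hat x^\top\{\boldsymbol\psi-\mathbb P_N\boldsymbol\psi(\tilde e)\}$.

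*Weights.* Let $\Pi_j$ be the projection on $\mathcal P_j$ in Lebesgue $L_2$, with $\Pi_{-1}=0$. Let $Q_j=\Pi_j-\Pi_{j-1}$, with kernel $Q_j(z,z')$. Define

$$b_j=(k_j/n)^{1/2},\qquad D(b)=\{R(\tilde\varepsilon+b)-R(\tilde\varepsilon)\}/b .$$

Given observable vectors $B_j$ and matrices $G_j$, start from $\pi_0=0$ and run

$$\pi_{t+1}(z)=\pi_t(z)+\frac1L\,\mathbb P_N\sum_{j=0}^JQ_j(z,Z)\{B_j-G_j\pi_t(Z)\} \tag{2.6}$$

for $M=L^3$ steps, with a new batch at each step.

Let $w_1,\dots,w_q$ be the components of $\omega^{-3}\tilde S$. Let $w_{q+1},w_{q+2},\ldots$ be fixed continuous functions of $O$ with compact support, whose span is uniformly dense among such functions. Scale the latter so that $|w_i|\le\omega^{-2}$. For $i=1,\dots,L$ in parallel, run (2.6) twice.

- Take $Z=U$, $B_j=w_iXD(b_j)$ and $G_j=\omega^{-3}XX^\top D(b_j)$. Set $\hat m_i=w_i-\omega^{-3}X^\top\pi_M(U)$.
- Then take $Z=V$, $B_j=\hat m_iD(b_j)$ and $G_j=1$. Set $\hat\lambda_i=\pi_M$.

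*Final estimator.* Collect the weights in $L$-vectors $\hat m$ and $\hat\lambda$, and put

$$\Psi=\hat m(O)R(\tilde\varepsilon)-\hat\lambda(V)\hat\psi(\tilde e).$$

On one more batch compute $\hat\Omega=\mathbb P_N\Psi\Psi^\top$ and $\hat\Lambda=\mathbb P_N\{D(r_n)\hat m\tilde S^\top\}$. With $\hat\Omega_L=\hat\Omega+I/L$, define

$$\hat A=(\hat\Lambda^\top\hat\Omega_L^{-1}\hat\Lambda)^{-1}\hat\Lambda^\top\hat\Omega_L^{-1},\qquad \hat\gamma=\tilde\gamma+\hat A\,\mathbb P_{n'}\Psi,\qquad \hat\Sigma=\hat A\hat\Omega\hat A^\top, \tag{2.7}$$

where $\mathbb P_{n'}$ averages over the remaining observations. If some step is undefined, set $\hat\gamma=0$ and $\hat\Sigma=I$.

**Theorem 2.** *Assume* (C1)–(C4). *Let $e$ be independent of $(O,\varepsilon)$, with any distribution.*

(a) *We have $\hat\Sigma\to\Sigma_*$ in probability, and*

$$\sqrt n(\hat\gamma-\gamma)=\frac1{\sqrt n}\sum_{i=1}^n\{m_*(O_i)R_*(\varepsilon_i)-\lambda_{m_*}(V_i)\psi_*(e_i)\}+o_P(1)\xrightarrow{\mathcal L}N(0,\Sigma_*).$$

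(b) *Uniformly over a bounded class, the eigenvalues of $\hat\Sigma$ lie in a fixed interval $[1/C,C]$ with probability tending to one. For each $\mathbf c\ne0$, also uniformly over the class,*

$$\sup_t\left|P\left\{\frac{\sqrt n\,\mathbf c^\top(\hat\gamma-\gamma)}{(\mathbf c^\top\hat\Sigma\mathbf c)^{1/2}}\le t\right\}-\Phi(t)\right|\to0 .$$

**Remark 1.** Let $P_n$ lie in a bounded class, with $P_n^n$ contiguous to $P^n$. Then $\hat\Sigma\to\Sigma_*$ under $P_n$ as well, and part (b) gives $\sqrt n\{\hat\gamma-\gamma(P_n)\}\to N(0,\Sigma_*)$. Thus $\hat\gamma$ is regular.

**Theorem 3.** *Let $P$ satisfy the assumptions of Theorem 2, and fix $\mathbf c\ne0$ and $\epsilon_0>0$. There is a bounded class $\{P_t:|t|<t_0\}$, differentiable in quadratic mean at $P_0=P$, in which the laws of $O$ and $e$ do not vary, such that every estimator sequence $T_n$ satisfies*

$$\lim_{A\to\infty}\liminf_{n\to\infty}\sup_{|t|\le A/\sqrt n}nE_{P_t}\{T_n-\mathbf c^\top\gamma(P_t)\}^2\ge\mathbf c^\top\Sigma_*\mathbf c-\epsilon_0 .$$

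*If $T_n$ is regular along this family, its limit law has variance at least $\mathbf c^\top\Sigma_*\mathbf c-\epsilon_0$.*

Taking $e=0$ in Theorems 2 and 3 shows that $\Sigma(0)$ is the bound for exactly observed $\xi(V)$. The next result describes the cost of measurement error.

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

(a) *For $s'\ge s\ge0$,*
$$\Sigma(s')-\Sigma(s)\ge(s'-s)\,\mathrm{diag}[\{\mathrm{Cov}\,\xi(V)\}^{-1},0].$$
*In particular, $\Sigma_*=\Sigma(0)$ if and only if $\sigma=0$.*

(b) *If $e$ has a weakly differentiable density with finite Fisher information matrix $I_e$, then $\sigma^2=\beta^\top I_e^{-1}\beta$.*

(c) *If $E|e|^2<\infty$, then $\sigma^2\le\beta^\top\Sigma_e\beta$. The inequality is strict unless $\beta^\top e$ is normal or constant.*

(d) *We have $\sigma=0$ if $e$ has an atom, if $e$ is uniform on a convex body, or if $d=1$ and $e$ has no absolutely continuous density with finite Fisher information.*

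**Remark 2.** Consider influence functions of the form $mR_*(\varepsilon)-\lambda_m\beta^\top(e-Ee)$, which use (1.2) only as a mean restriction. Their smallest variance is $\Sigma(\beta^\top\Sigma_e\beta)$. By Corollary 1, $\hat\gamma$ improves strictly on this for every component of $\beta$, unless $\beta^\top e$ is normal or constant.

When $E(fSX^\top\mid U)=0$, the variance in Theorem 2 of ZZCX is the criterion in (2.2) with $s=\beta^\top\Sigma_e\beta$ and the particular weight $m=\mathbf c^\top\{E(fSS^\top)\}^{-1}S$. It is therefore at least $\mathbf c^\top\Sigma(\beta^\top\Sigma_e\beta)\mathbf c$. For general designs, Theorem 3 covers every regular competitor.

**Remark 3.** The tuning sequences were chosen to work for every admissible smoothness and every error law. They are asymptotic devices, and we make no claim about moderate sample sizes.

## 3 Semiparametric estimation with independent errors

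The composite quantile estimator of ZZCX is designed for (1.1)–(1.2) with

$$O,\ \varepsilon\ \text{and}\ e\ \text{mutually independent}. \tag{3.1}$$

Suppose that $\varepsilon$ has an unknown density $p_\varepsilon$ with finite Fisher information $I_\varepsilon$. In this section set

$$f=1,\qquad\tau^2=1/I_\varepsilon,\qquad R_*=-\tau^2p_\varepsilon'/p_\varepsilon,$$

and define $\Sigma_*$ by (2.2) with these values. A bounded class must now also have tight laws of $\varepsilon$.

The estimator changes in two places. In (2.4), use $\rho$ in place of $\rho_\kappa$. For $R$, use the function constructed like $\hat\psi$, in dimension one, with $(\tilde e,\tilde\beta)$ replaced by $(\tilde\varepsilon,1)$.

**Theorem 4.** *Under* (3.1), (C1)–(C3) *and* (C5), *with any distribution of $e$, the conclusions of Theorems 2 and 3 and Corollary 1 hold for this estimator and this $\Sigma_*$. The family in Theorem 3 satisfies* (3.1) *and also keeps the law of $\varepsilon$ fixed.*

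**Remark 4.** Suppose both errors have finite variance, and let
$$S^\perp=S-E(SX^\top\mid U)\{E(XX^\top\mid U)\}^{-1}X.$$
The least squares variance of Zhou and Liang (2009, Theorem 2) in direction $\mathbf c$ is

$$\mathrm{Var}(\varepsilon)Em^2+\beta^\top\Sigma_e\beta\,E\lambda_m^2,\qquad m=\mathbf c^\top\{E(S^\perp S^{\perp\top})\}^{-1}S^\perp .$$

This $m$ is admissible in (2.2). Apply Corollary 1(c) to $e$, and its proof to $\varepsilon$. It follows that the efficiency of $\hat\gamma$ relative to least squares is at least one for every design covered by Theorem 4. For each component of $\beta$ it exceeds one, unless $\varepsilon$ is normal and $\beta^\top e$ is normal or constant. This supplies, for the present estimator, the general comparison sought in Remark 5 of ZZCX.

## 4 Numerical comparisons

The following are exact asymptotic variances. We take $d=1$, $X=1$, $U$ independent of $(V,W)$, $E\xi(V)=0$ and $f$ constant. Write $\varsigma^2=\kappa(1-\kappa)/f^2$.

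**Example 1.** Suppose there is no $W$. The weight proportional to $\xi(V)$ minimizes both terms in (2.2). The variance of ZZCX and the bound are, respectively,

$$\frac{\varsigma^2+\beta^2\mathrm{Var}(e)}{\mathrm{Var}\,\xi(V)}\qquad\text{and}\qquad\frac{\varsigma^2+\beta^2\mathcal J_e(1)}{\mathrm{Var}\,\xi(V)} .$$

| Law of $e$ | $\mathrm{Var}(e)$ | $\mathcal J_e(1)$ |
|---|---|---|
| $N(0,1)$ | 1 | 1 |
| Standard Laplace | 2 | 1 |
| $t_3$ | 3 | 3/2 |
| Standard Cauchy | does not exist | 2 |
| Uniform on $[-1,1]$ | 1/3 | 0 |
| 0 with probability 0.1, otherwise $N(0,1)$ | 0.9 | 0 |

**Example 2.** The gain can be arbitrarily large even for normal $e$. Let $W=w(V)+W_0$, where $W_0$ is independent of $V$. Assume both summands are bounded with mean 0 and variance 1, and that $E\{w(V)\xi(V)\}=0$. For $\theta$, the variance of ZZCX is $\varsigma^2/2+\sigma^2/4$, which grows without limit in $\sigma^2$. Splitting $fm$ into $\lambda_m$ and its residual shows that the minimum in (2.2) is attained at some $fm=tw(V)+(1-t)W_0$. It equals

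$$\frac{\varsigma^2(\varsigma^2+\sigma^2)}{2\varsigma^2+\sigma^2}<\varsigma^2 .$$

## Appendix

### A.1 Conditions

Let $C_0$ be a finite constant.

(C1) Each of $U\in[0,1]^{d_U}$ and $V\in[0,1]^{d_V}$ has a density with values in $[1/C_0,C_0]$.

(C2) For some $\nu>1/2$, the functions $\alpha$ and $\xi$ have Hölder norms of orders $\nu d_U$ and $\nu d_V$ at most $C_0$. Also $|\gamma|\le C_0$.

(C3) $E(\omega^2\mid U)\le C_0$, and for all $h\in\mathbb R^q$ and square integrable $a$,
$$E[\omega^{-3}\{h^\top S+a(U)^\top X\}^2]\ge C_0^{-1}\{|h|^2+E|a(U)|^2\}.$$

(C4) For Section 2, $f(t\mid O)$ is bounded by $C_0$, is $C_0$-Lipschitz in $t$, and satisfies $f(0\mid O)\ge1/C_0$.

(C5) For Section 3, $p_\varepsilon$ is absolutely continuous and $I_\varepsilon\le C_0$.

By truncation, (C3) holds for some $C_0$ if $E(\omega^3\mid U)$ is bounded and the second moment matrix of $(S,X)$ given $U$ is uniformly positive definite. The latter is the uniform form of the nonsingularity of $\mathbf A_1(u)$ in condition (C6) of ZZCX. No joint density of $(U,V)$ is needed. Finite Fisher information in (C5) is not assumed by ZZCX, who require a bounded density derivative instead.

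### A.2 Preliminary lemmas

**Lemma A.1.** *Let $e$ have any distribution on $\mathbb R^d$.*

(i) *$\mathcal J_e$ is a finite quadratic form. For each $b$, centered minimizing sequences converge in $L_2$ to some $\psi_*$, and there is $v\in\mathbb R^d$ such that*

$$E\psi_*=0,\qquad E\psi_*^2=v^\top b=\mathcal J_e(b),\qquad E(\psi_*\psi)=v^\top E\nabla\psi\quad(\psi\in C_c^\infty). \tag{A.1}$$

(ii) *If $v\ne0$, the conditional law of $e$ on almost every line parallel to $v$ has an absolutely continuous density with finite Fisher information. In all cases, the laws of $e+tv$ are differentiable in quadratic mean at 0 with score $\psi_*$, and their Hellinger distance from the law of $e$ is at most $|t|\|\psi_*\|_2$.*

**Proof.** (i) Take $\chi\in C_c^\infty$ equal to 1 on the unit ball. The gradient of $z_l\chi(z/A)$ is bounded uniformly in $A$ and equals the $l$th unit vector on $|z|\le A$. Hence the linear map $\psi\mapsto E\nabla\psi$ is onto $\mathbb R^d$.

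The sets $\mathcal A_b=\{\psi-E\psi:E\nabla\psi=b\}$ are therefore nonempty translates of the subspace $\mathcal A_0$. Let $\psi_*$ be the element of least norm in the closure of $\mathcal A_b$. It is linear in $b$, is orthogonal to $\mathcal A_0$, and is the limit of every minimizing sequence. The functional $\psi\mapsto E(\psi_*\psi)$ vanishes whenever $E\nabla\psi=0$, so it equals $v^\top E\nabla\psi$ for some $v$. Evaluating it along a minimizing sequence gives $E\psi_*^2=v^\top b$.

(ii) If $v=0$ then $\psi_*=0$ and there is nothing to prove. Otherwise change coordinates so that $v$ is the first unit vector. Apply (A.1) to products $\varphi(z_1)\varphi_1(z_2,\dots,z_d)$, with $\varphi$ in a countable $C^1$-dense family. For almost every value of the other coordinates, the conditional law $\mu$ of the first satisfies
$$\int\varphi'\,d\mu=\int\varphi\psi_*\,d\mu\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$
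The distributional derivative of $\mu$ is thus the finite measure $-\psi_*\mu$. Hence $\mu$ has a density $p$, and $p'=-\psi_*p$ is integrable.

It follows that $\sqrt p$ has weak derivative $-\psi_*\sqrt p/2\in L_2$. Its translates are differentiable in $L_2$, with difference quotients bounded in norm by the norm of this derivative. Dominated convergence over the other coordinates completes the proof. □

From now on $\psi_*$ and $v$ refer to $b=\beta$. For $h\in\mathbb R^q$ and square integrable $a(U)$ and $g(V)$, put

$$\Gamma=h^\top S+a(U)^\top X+\sigma^2g(V),\qquad \dot\ell(h,a,g)=\tau^{-2}f\,\Gamma R_*(\varepsilon)+g(V)\psi_*(e). \tag{A.2}$$

Also put $\iota(m)=mR_*(\varepsilon)-\lambda_m\psi_*(e)$, so that $E\iota(m)^2=\tau^2Em^2+\sigma^2E\lambda_m^2$.

**Lemma A.2.** *The matrix $\Sigma_*$ is finite and positive definite. For $s=\sigma^2$, the infimum in* (2.2) *is attained at a function $\mathbf c^\top m_*$. With $h=\Sigma_*\mathbf c$, the variable $\iota(\mathbf c^\top m_*)$ is an $L_2$ limit of variables $\dot\ell(h,a,g)$ with polynomial $a$ and $g$.*

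**Proof.** We have $E\dot\ell^2=\tau^{-2}E(f^2\Gamma^2)+\sigma^2Eg^2$. By (C3), this is bounded above and below by positive multiples of $|h|^2+\|a\|_2^2+\sigma^2\|g\|_2^2$. Its minimum over $(a,g)$ is therefore attained. The minimizing variable $\dot\ell_h$ is linear in $h$, and $E(\dot\ell_h\dot\ell_{h'})=h^\top\mathcal Ih'$ for a positive definite matrix $\mathcal I$.

Let $m_h=\tau^{-2}f\Gamma$ at the minimum. The first-order conditions are $E(m_hfX\mid U)=0$ and $\sigma^2(\lambda_{m_h}+g)=0$. Thus $m_h\in\mathcal M$ and $\dot\ell_h=\iota(m_h)$.

For every $m\in\mathcal M$,

$$E\{\iota(m)\dot\ell(h,a,g)\}=E(mf\Gamma)-\sigma^2E(\lambda_mg)=h^\top E(mfS).$$

Taking $m=m_{h'}$ shows that $E(m_{h'}fS)=\mathcal Ih'$. Now let $h=\mathcal I^{-1}\mathbf c$. Then $m_h$ is admissible in (2.2), and every admissible $m$ satisfies $E\{\iota(m)\dot\ell_h\}=h^\top\mathbf c=E\dot\ell_h^2$. By the Cauchy–Schwarz inequality, $m_h$ is a minimizer and $\Sigma_*=\mathcal I^{-1}$. The last assertion follows because polynomials are dense in $L_2$. □

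We use the following conventions below. Constants $c,C>0$ depend only on the bounded class and the fixed ingredients of the estimator. In statements about a fixed $P$ and fixed test functions, they may depend on these too. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le L^CB$ for $n\ge C$.

We may assume $\nu<1$. Since $\delta_n=n^{-o(1)}$ and $L^C\delta_n^c\to0$,

$$\tilde O(r_n^2)=o(n^{-1/2}),\qquad k_0^{-\nu}\lesssim r_n,\qquad k_J^{-\nu}+\sum_{j\le J}b_jk_j^{-\nu}\lesssim r_n^2. \tag{A.3}$$

Also $J\le CL$, $b_0\asymp r_n$ and $b_J\asymp\delta_n^{1/2}$.

When analyzing a batch we condition on the earlier batches, and $E$ refers to a new observation. Bounds on random quantities hold outside exceptional events. There are $\tilde O(1)$ such events, each of conditional probability at most $n^{-1/6}$, so their union is uniformly negligible.

We also use standard properties of piecewise polynomials. The kernel $Q_j(z,\cdot)$ is bounded by $Ck_j$ and is supported on a set of volume at most $C/k_j$. Hence $Q_j$ is bounded on $L_\infty$, and so is $\Pi_j$. On $\mathcal P_j$ we have $\|g\|_\infty\le Ck_j^{1/2}\|g\|_2$. If $g$ has Hölder norm of order $\nu d_Z$ at most 1, then $\|g-\Pi_jg\|_\infty\le Ck_j^{-\nu}$. By (C1), the $L_2$ norms under Lebesgue measure and under the law of $Z$ are equivalent.

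**Lemma A.3.** *Let $\zeta(O)\ge0$ satisfy $\|\zeta\|_2\lesssim r_n$ and $\|\zeta\|_\infty\lesssim\delta_n$. Let the vector $B(O)$ and the symmetric matrix $G(O)$ be bounded by $C$, with $E(G\mid Z)\ge cI$. Suppose that, for $(H_j,H)=(B_j,B)$ and for $(H_j,H)=(G_j,G)$,*

$$|H_j|\lesssim b_j^{-1},\qquad E(|H_j|^2\mid O)\lesssim b_j^{-1},\qquad|E(H_j\mid O)-H|\lesssim b_j+\zeta. \tag{A.4}$$

*Let $\pi^\circ\in\mathcal P_J$ solve $E[g(Z)^\top\{B-G\pi^\circ(Z)\}]=0$ for all $g\in\mathcal P_J$. The output of* (2.6) *has the following properties.*

(i) $\|\pi^\circ\|_\infty\le C$ *and* $\|\pi_M-\pi^\circ\|_\infty\lesssim\delta_n^{1/4}$.

(ii) *Let $g$ be fixed before the recursion starts, with $\|g\|_2\lesssim r_n$. Suppose $g$ is the sum of an element of $\mathcal P_0$ and a function whose Hölder norm of order $\nu d_Z$ is at most $C$. Then*
$$E[g(Z)^\top\{B-G\pi_M(Z)\}]=\tilde O(r_n^2).$$

**Proof.** *Step 1: contraction.* Let $p_Z$ be the density of $Z$. Define an element of $\mathcal P_J$ and an operator on $\mathcal P_J$ by

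$$\mathsf b=\sum_jQ_j\{p_ZE(B_j\mid Z=\cdot)\},\qquad\mathsf G\pi=\sum_jQ_j\{p_ZE(G_j\mid Z=\cdot)\,\pi\}.$$

Define $\mathsf b^\circ$ and $\mathsf G^\circ$ likewise from $B$ and $G$. Since $\sum_jQ_j=\Pi_J$, we have $\mathsf G^\circ\pi^\circ=\mathsf b^\circ$. The operator $\mathsf G^\circ$ acts separately on each cube of level $J$, where it is symmetric with spectrum in $[c,C]$.

Let $\|\pi\|_*$ be the largest root mean square of $\pi$ over these cubes. On $\mathcal P_J$ this norm is equivalent to $\|\cdot\|_\infty$, with constants independent of $n$. Hence $\|\pi^\circ\|_\infty\le C$.

By (A.4), $\|\mathsf b-\mathsf b^\circ\|_\infty\lesssim\delta_n^{1/2}$, and $\mathsf G-\mathsf G^\circ$ has operator norm $\tilde O(\delta_n^{1/2})$ for both $\|\cdot\|_*$ and the Lebesgue $L_2$ norm. Therefore $\mathsf K=I-\mathsf G/L$ has norm at most $1-c/L$ for both, and $\mathsf G^{-1}$ is bounded. The function $\pi^\dagger=\mathsf G^{-1}\mathsf b$ satisfies $\|\pi^\dagger-\pi^\circ\|_\infty\lesssim\delta_n^{1/2}$.

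Let $\mathsf n_t$ be the batch average in (2.6) minus its conditional mean $\mathsf b-\mathsf G\pi_t$. Then

$$\pi_t-\pi^\dagger=-\mathsf K^t\pi^\dagger+L^{-1}\sum_{s<t}\mathsf K^{t-1-s}\mathsf n_s. \tag{A.5}$$

*Step 2: proof of* (i). Suppose $\|\pi_s\|_*\le2\|\pi^\dagger\|_*+1$. At a fixed $z$, the $j$th summand in (2.6) has supremum and second moment $\tilde O(k_j/b_j)$. Note that $k_j/(nb_j)=b_j$. Apply Bernstein's inequality at a fixed set of polynomial interpolation nodes, rescaled to each of the $k_J$ cubes. With probability at least $1-n^{-1}$,

$$\|\mathsf n_s\|_\infty\lesssim\sum_j(b_j^{1/2}+b_j)\lesssim\delta_n^{1/4}.$$

The constants do not depend on $s$. By (A.5) and induction, the supposed bound on $\pi_s$ holds for all $s\le M$. Since $\|\mathsf K^M\|\le\exp(-cL^2)$, part (i) follows.

*Step 3: proof of* (ii). For the Lebesgue inner product,
$$\langle g,\mathsf b-\mathsf G\pi\rangle=\sum_jE\{(Q_jg)(Z)^\top(B_j-G_j\pi(Z))\}.$$
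We have $\|Q_0g\|_2\lesssim r_n$. For $j\ge1$, $Q_j$ annihilates $\mathcal P_0$, so $\|Q_jg\|_2\le Ck_j^{-\nu}$. By (A.3) and (A.4),

$$\big|E\{g^\top(B-G\pi_M)\}-\langle g,\mathsf b-\mathsf G\pi_M\rangle\big|\lesssim\sum_j(b_j+r_n)\|Q_jg\|_2+\|g-\Pi_Jg\|_2\lesssim r_n^2 .$$

By (A.5),

$$\langle g,\mathsf b-\mathsf G\pi_M\rangle=\langle g,\mathsf G\mathsf K^M\pi^\dagger\rangle-L^{-1}\sum_{s<M}\langle g_s,\mathsf n_s\rangle,$$

where $g_s$ is the image of $\Pi_Jg$ under the adjoint of $\mathsf G\mathsf K^{M-1-s}$. The first term is smaller than any power of $n^{-1}$. Each $g_s$ is fixed before the recursion and has $\|g_s\|_2\lesssim r_n$. Moreover,

$$\langle g_s,\mathsf n_s\rangle=(\mathbb P_N-E)\sum_j(Q_jg_s)(Z)^\top\{B_j-G_j\pi_s(Z)\}.$$

When $\pi_s$ obeys the bound in Step 2, this has conditional variance $\tilde O\{r_n^2/(nb_0)\}=\tilde O(r_n/n)$. By Chebyshev's inequality it exceeds $r_n^2$ in absolute value with probability $\tilde O\{(nr_n^3)^{-1}\}\le n^{-1/6}$. Summing over $s$ proves (ii). □

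### A.3 Proof of Theorem 1

By tightness, the constants used to center $e$ are bounded over the class. Centering therefore changes only the constants in the conditions.

For $(\varrho,\epsilon)=(\rho,e_l)$ and for $(\varrho,\epsilon)=(\rho_\kappa,\varepsilon)$,

$$\frac{ct^2}{1+|t|}\le E\{\varrho(\epsilon+t)-\varrho(\epsilon)\mid O\}\le Ct^2. \tag{A.6}$$

Indeed, the middle term is convex and has zero derivative at 0. Its second derivative is $E\rho''(e_l+t)$ or $f(-t\mid O)$. This is bounded above everywhere, and bounded below near 0 by tightness or by (C4).

Consider (2.4). For a candidate $(h,a)$, put

$$\Delta_{h,a}=\gamma^\top S-h^\top\tilde S+(\alpha-a)(U)^\top X,\qquad\mathcal L_{h,a}=\omega^{-1}\{\rho_\kappa(\varepsilon+\Delta_{h,a})-\rho_\kappa(\varepsilon)\}.$$

Then $|\mathcal L_{h,a}|\le|\Delta_{h,a}|/\omega\lesssim1$, and (A.6) gives

$$E\mathcal L_{h,a}^2\le E(\Delta_{h,a}/\omega)^2\lesssim E\mathcal L_{h,a}. \tag{A.7}$$

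These functions have an $n^{-1}$-net in the supremum norm of log-cardinality $\tilde O(k_0)$, and $k_0/N\lesssim r_n^2$. Bernstein's inequality and a union bound give, for all candidates at once,

$$|(\mathbb P_N-E)\mathcal L_{h,a}|\le\tfrac12E\mathcal L_{h,a}+\tilde O(r_n^2).$$

So the minimizer has excess risk at most three times that of any candidate, plus $\tilde O(r_n^2)$.

The same argument applies to (2.3), with $\omega$ replaced by 1. Comparison with $\Pi_0\xi_l$ gives $\|\tilde\xi-\xi\|_2\lesssim r_n$. In (2.4), the candidate $(\gamma,\Pi_0\alpha)$ then has excess risk $\tilde O(r_n^2)$ by (A.6). Now

$$\Delta_{\tilde\gamma,\tilde\alpha}=(\gamma-\tilde\gamma)^\top S+(\alpha-\tilde\alpha)^\top X+\tilde\beta^\top(\xi-\tilde\xi),$$

so (A.7) and (C3) give $|\tilde\gamma-\gamma|+\|\tilde\alpha-\alpha\|_2\lesssim r_n$. Finally,
$$\|\tilde\alpha-\alpha\|_\infty\le Ck_0^{1/2}\|\tilde\alpha-\Pi_0\alpha\|_2+Ck_0^{-\nu}\lesssim\delta_n,$$
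and likewise for $\tilde\xi$. □

### A.4 Proof of Theorem 2

Put $a_n=\alpha-\tilde\alpha$ and $g_n=\beta^\top(\xi-\tilde\xi)$, and let

$$\zeta=r_n+|\tilde\gamma-\gamma|+|a_n(U)|+|(\xi-\tilde\xi)(V)|.$$

By Theorem 1, $\zeta$ satisfies the bounds required in Lemma A.3. We have $\tilde\varepsilon=\varepsilon+\Delta$, where

$$\Delta=(\gamma-\tilde\gamma)^\top\tilde S+a_n(U)^\top X+g_n(V),\qquad|\Delta|\le C\omega\zeta .$$

*Step 1: the estimated score.* The $\psi_i$ and their gradients are bounded and Lipschitz, and $E|\tilde e-e|\lesssim r_n$. Hence every sample moment in (2.5) is within $\tilde O(r_n)$ of the corresponding population moment at $e$.

By tightness and the cutoff construction in Lemma A.1, there are $d$ fixed finite combinations of the $\psi_i$ whose expected gradients form a matrix within $1/2$ of the identity, throughout the class. They provide a feasible point of (2.5) with bounded objective. Thus $|\hat x|^2\le CL$, the function $\hat\psi$ and its first two derivatives are $\tilde O(1)$, and

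$$\mu_\psi:=E\hat\psi(e)=\tilde O(r_n),\qquad E\nabla\hat\psi(e)=\beta+\tilde O(r_n),\qquad\sigma_n^2:=E\hat\psi(e)^2\le C. \tag{A.8}$$

Now fix $P$. Approximate a near-minimizer of (2.1) by a finite combination of the $\psi_i$, and restore the constraint in (2.5) using the $d$ functions above. The correction is at most a constant times the approximation error, plus $o_P(1)$, and the penalty tends to zero. Together with (A.1) and (A.8), this gives

$$\sigma_n^2\le\sigma^2+o_P(1),\qquad E\{\hat\psi(e)\psi_*(e)\}=\sigma^2+\tilde O(r_n). \tag{A.9}$$

*Step 2: the weights.* We use only the following properties of $R$.

(R1) $|R|\lesssim1$ and $E[\{R(\varepsilon+t)-R(\varepsilon+t')\}^2\mid O]\lesssim|t-t'|$.

(R2) The function $\bar R(t)=E\{R(\varepsilon+t)\mid O\}$ satisfies $|\bar R'(t)-f|\lesssim r_n+|t|$. Also $\bar R(0)=\mu_Rf$ for a constant $\mu_R=\tilde O(r_n)$.

(R3) $E\{R(\varepsilon)^2\mid O\}$ is a constant $\tau_n^2\in[c,C]$. For fixed $P$, $\tau_n^2\le\tau^2+o_P(1)$ and $E\{R(\varepsilon)R_*(\varepsilon)\mid O\}=\tau^2+\tilde O(r_n)$.

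Under (C4) these hold with $\mu_R=0$ and $\tau_n=\tau$. They imply, for $0<b\le1$,

$$|D(b)|\lesssim b^{-1},\qquad E\{D(b)^2\mid O\}\lesssim b^{-1},\qquad|E\{D(b)\mid O\}-f|\lesssim b+\omega\zeta. \tag{A.10}$$

Both $|w_iX|$ and $|\omega^{-3}XX^\top|$ are at most $C/\omega$. So Lemma A.3 applies to the first recursion with $B=w_ifX$ and $G=f\omega^{-3}XX^\top$; the lower bound on $E(G\mid U)$ is (C3) with $h=0$. It gives $|\hat m_i|\le C\omega^{-2}$. The lemma then applies to the second recursion with $B=\hat m_if$ and $G=1$, and gives $|\hat\lambda_i|\le C$. For any given $a$ and $g$ as in part (ii) of the lemma,

$$E\{\hat m_if\,a(U)^\top X\}=\tilde O(r_n^2),\qquad E\{(\hat m_if-\hat\lambda_i)g(V)\}=\tilde O(r_n^2). \tag{A.11}$$

*Step 3: the bias.* By (R2), (A.8) and Taylor's formula,

$$E\{R(\tilde\varepsilon)\mid O\}=f(\mu_R+\Delta)+\tilde O(\omega^2\zeta^2),\qquad E\{\hat\psi(\tilde e)\mid O\}=\mu_\psi+g_n+\tilde O(\zeta^2).$$

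Let $\Lambda_n=E(f\hat m\tilde S^\top)$. Then

$$E\Psi=\Lambda_n(\gamma-\tilde\gamma)+E\{\hat mf(a_n^\top X+\mu_R-\mu_\psi)\}+E\{(\hat mf-\hat\lambda)(g_n+\mu_\psi)\}+\tilde O(r_n^2).$$

Since $X$ contains an intercept, $\mu_R-\mu_\psi$ can be included in the first component of $a_n$. The resulting function and $g_n+\mu_\psi$ satisfy the requirements of Lemma A.3(ii). By (A.11),

$$E\Psi=\Lambda_n(\gamma-\tilde\gamma)+\tilde O(r_n^2). \tag{A.12}$$

*Step 4: proof of* (b). By (A.10) and Bernstein's inequality,
$$\hat\Lambda-\Lambda_n=\tilde O\{r_n+(nr_n)^{-1/2}\}=\tilde O(r_n).$$
Let $\Psi^0=\hat mR(\varepsilon)-\hat\lambda\hat\psi(e)$. By (R1) and Step 1, $E|\Psi-\Psi^0|^2\lesssim r_n$. Using the independence of $e$,

$$\hat\Omega=E(\Psi^0\Psi^{0\top})+\tilde O(r_n^{1/2})=\tau_n^2E(\hat m\hat m^\top)+\sigma_n^2E(\hat\lambda\hat\lambda^\top)+\tilde O(r_n^{1/2}). \tag{A.13}$$

Let $\boldsymbol\pi^\circ$ be the $p\times q$ matrix whose columns are the functions $\pi^\circ$ of the first recursion for $w_1,\dots,w_q$. By Lemma A.3(i) and the equations defining $\pi^\circ$, the first $q$ rows of $\Lambda_n$ equal

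$$E\{f\omega^{-3}(\tilde S-\boldsymbol\pi^{\circ\top}X)(\tilde S-\boldsymbol\pi^{\circ\top}X)^\top\}+\tilde O(\delta_n^{1/4}).$$

The leading matrix is at least $cI$, by (C3) and Theorem 1. So the first $q$ rows of $\hat\Lambda$ form a matrix with bounded inverse.

Let $|\mathbf c|=1$. The vector $\hat y=\hat A^\top\mathbf c$ minimizes $y^\top\hat\Omega_Ly$ subject to $\hat\Lambda^\top y=\mathbf c$. There is a bounded feasible $y$ supported on the first $q$ coordinates, and its objective is bounded by (A.13). Hence $\mathbf c^\top\hat\Sigma\mathbf c\le C$ and $|\hat y|^2\le CL$.

Put $m_n=\hat y^\top\hat m$ and $\lambda_n=\hat y^\top\hat\lambda$. Then

$$E(m_nfS)=\mathbf c+\tilde O(r_n). \tag{A.14}$$

Thus $Em_n^2\ge c$, and (A.13) gives $\mathbf c^\top\hat\Sigma\mathbf c\ge c$. These bounds hold for all unit $\mathbf c$ on the same event.

By (A.12),

$$\mathbf c^\top(\hat\gamma-\gamma)=(\mathbb P_{n'}-E)\,\hat y^\top\Psi+\tilde O(r_n^2). \tag{A.15}$$

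Given the batches, the summands are independent, are $\tilde O(1)$, and have variance $\mathbf c^\top\hat\Sigma\mathbf c+o(1)$. The Berry–Esseen inequality, (A.3) and $n'/n\to1$ prove (b).

*Step 5: proof of* (a). Fix $P$. Define

$$\mathcal Tw=w-\omega^{-3}X^\top\{E(f\omega^{-3}XX^\top\mid U)\}^{-1}E(wfX\mid U).$$

By (C3), $\mathcal T$ is a bounded projection of $L_2(O)$ onto $\mathcal M$. The functions $\mathcal Tw_i$, $i>q$, therefore span a dense subspace of $\mathcal M$.

In Lemma A.3, $\pi^\circ$ is the projection of $\{E(G\mid Z)\}^{-1}E(B\mid Z)$ on $\mathcal P_J$ for the inner product $E(g^\top Gg')$, whose norm is equivalent to the $L_2$ norm. The spaces $\mathcal P_J$ approximate every $L_2$ function as $n\to\infty$. Hence, for each fixed $i>q$,
$$\|\hat m_i-\mathcal Tw_i\|_2+\|\hat\lambda_i-\lambda_{\mathcal Tw_i}\|_2=o_P(1).$$

Approximate $\mathbf c^\top m_*$ by a finite combination $\sum y_i\mathcal Tw_i$. Then $\hat\Lambda^\top y-\mathbf c$ is at most a constant times the approximation error, plus $o_P(1)$. A correction of the same order in the first $q$ coordinates makes $y$ feasible. Write $\iota_n=\hat y^\top\Psi^0$. The optimality of $\hat y$, (A.9), (R3) and (A.13) give

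$$E\iota_n^2=\mathbf c^\top\hat\Sigma\mathbf c+o_P(1)\le\mathbf c^\top\Sigma_*\mathbf c+o_P(1). \tag{A.16}$$

Let $h=\Sigma_*\mathbf c$, and let $\dot\ell=\dot\ell(h,a,g)$ with fixed polynomials $a$ and $g$. By (A.9), (R3) and independence,

$$E(\iota_n\dot\ell)=h^\top E(m_nfS)+E(m_nf\,a^\top X)+\sigma^2E\{(m_nf-\lambda_n)g\}+\tilde O(r_n).$$

Apply (A.14) to the first term, and (A.11) with $r_na$ and $r_ng$ to the next two. This gives $E(\iota_n\dot\ell)=\mathbf c^\top\Sigma_*\mathbf c+\tilde O(r_n)$. With (A.16),

$$E(\iota_n-\dot\ell)^2\le E\dot\ell^2-\mathbf c^\top\Sigma_*\mathbf c+o_P(1).$$

By Lemma A.2, $\dot\ell$ can be taken arbitrarily close to $\iota(\mathbf c^\top m_*)$, whose second moment is $\mathbf c^\top\Sigma_*\mathbf c$. Therefore $\|\iota_n-\iota(\mathbf c^\top m_*)\|_2=o_P(1)$, and $\mathbf c^\top\hat\Sigma\mathbf c\to\mathbf c^\top\Sigma_*\mathbf c$ in probability.

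Since also $\|\hat y^\top\Psi-\iota_n\|_2=o_P(1)$, the conditional Chebyshev inequality lets us replace $\hat y^\top\Psi$ by $\iota(\mathbf c^\top m_*)$ in (A.15), with error $o_P(n^{-1/2})$. Adding the $o(n)$ batch observations to the sum causes an error of the same order. The central limit theorem completes the proof. □

### A.5 Proof of Theorem 3

Let $h=\Sigma_*\mathbf c$ and let $a,g$ be polynomials. Define

$$\gamma_t=\gamma+th,\qquad\alpha_t=\alpha+ta,\qquad\xi_t=\xi+tgv .$$

Keep the laws of $O$ and $e$, and the independence of $e$. Conditions (C1)–(C3) hold with common constants for small $t$. Since $\beta^\top v=\sigma^2$, the regression function changes by $\Delta_t=t\Gamma+O(t^2)$, with $\Gamma$ as in (A.2). In particular $|\Delta_t|\le C|t|\omega$. It remains to give $Y-\gamma^\top S-\alpha^\top X$ a conditional density $p_t$ with $\kappa$th quantile $\Delta_t$.

Fix a small $\vartheta>0$. Let $R_\vartheta$ be Lipschitz, take values in $[\kappa-1,\kappa]$, and equal $R_*$ outside $[-\vartheta,\vartheta]$. Put

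$$k(y,O)=R_\vartheta(y)-E\{R_\vartheta(\varepsilon)\mid O\},\qquad K(x,O)=-\int_{-\infty}^xk(y,O)f(y\mid O)\,dy .$$

Then $|k|\le1$, and $|K(x,O)-\tau^2|\le C\vartheta$ for $|x|\le\vartheta$. If $|\Delta_t|\le\vartheta$, set

$$p_t(y\mid O)=f(y\mid O)\{1+u_tk(y,O)\},\qquad u_t=\frac{P(\varepsilon\le\Delta_t\mid O)-\kappa}{K(\Delta_t,O)} .$$

Otherwise set $p_t(y\mid O)=f(y-\Delta_t\mid O)$. In the first case $|u_t|\le C|\Delta_t|\le1/2$. In both cases $p_t$ is a density with $\kappa$th quantile $\Delta_t$, and the new error satisfies (C4) with a larger common constant.

For each value of $O$, the first formula applies for small $t$, and $u_t/t\to f\Gamma/K(0,O)$. By Lemma A.1(ii), the conditional law of $(Y,\eta)$ is then differentiable in quadratic mean, with score

$$\dot\ell_\vartheta=f\,\Gamma\,k(\varepsilon,O)/K(0,O)+g(V)\psi_*(e).$$

Its Hellinger distance from the conditional law at $t=0$ is at most $C_\vartheta|t|\omega$. For the second formula this holds because $|t|\omega\ge\vartheta/C$ there. Since $E\omega^2<\infty$, dominated convergence shows that $P_t$ is differentiable in quadratic mean with the same score.

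We apply the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 8.8 and 8.11). Consider a one-parameter family that is differentiable in quadratic mean with information $I>0$, and a functional with derivative $\dot\phi$. These theorems say that the limit variance of any regular estimator, and the local asymptotic minimax quadratic risk, are at least $\dot\phi^2/I$.

Here that bound is $(\mathbf c^\top\Sigma_*\mathbf c)^2/E\dot\ell_\vartheta^2$. As $\vartheta\to0$, $\dot\ell_\vartheta\to\dot\ell(h,a,g)$ in $L_2$. By Lemma A.2, we can choose $a$, $g$ and $\vartheta$ so that $E\dot\ell_\vartheta^2$ is arbitrarily close to $\mathbf c^\top\Sigma_*\mathbf c$. □

### A.6 Proof of Corollary 1

(a) Let $\mathbf c_1$ consist of the first $d$ entries of $\mathbf c$. An admissible $m$ has $E\lambda_m=0$ and $E\{\lambda_m\xi(V)\}=\mathbf c_1$. The matrix $\mathrm{Cov}\,\xi(V)$ is nonsingular by (C3), so $E\lambda_m^2\ge\mathbf c_1^\top\{\mathrm{Cov}\,\xi(V)\}^{-1}\mathbf c_1$. The claim follows from (2.2).

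(b) Let $p_e$ be the density and $\ell=-\nabla p_e/p_e$. Then $E\ell=0$ and $E\nabla\psi=E(\psi\ell)$. Since $C_c^\infty$ is dense in $L_2$, (A.1) gives $\psi_*=v^\top\ell$. Passing to the limit in the constraint gives $b=E(\psi_*\ell)=I_ev$. This holds for every $b$, so $I_e$ is nonsingular and $\mathcal J_e(b)=b^\top I_e^{-1}b$.

(c) Let $\epsilon=\beta^\top(e-Ee)$. The cutoffs in Lemma A.1 show that $\epsilon$ lies in the closure of $\mathcal A_\beta$, which gives the inequality. Equality forces $\psi_*=\epsilon$. The same cutoffs extend (A.1) to bounded smooth functions with bounded gradient. Hence $E\{\epsilon\exp(it\epsilon)\}=it\sigma^2E\exp(it\epsilon)$, and the characteristic function of $\epsilon$ is $\exp(-\sigma^2t^2/2)$.

(d) If $\sigma>0$ then $v\ne0$. The first conclusion of Lemma A.1(ii) fails in each of the listed cases. □

### A.7 Proof of Theorem 4

Apply Lemma A.1 and the proof of Corollary 1(b) to $\varepsilon$, with $b=1$. The minimum is $\tau^2$, the minimizer is $R_*$, and the constant $v$ in (A.1) is $\tau^2$. Lemma A.2 uses $R_*$ only through $E\{R_*(\varepsilon)\mid O\}=0$ and $E\{R_*(\varepsilon)^2\mid O\}=\tau^2>0$. It remains valid, and so does Corollary 1.

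Center $\varepsilon$ so that $E\rho'(\varepsilon)=0$, absorbing the constant in the intercept. By tightness, (A.6) holds for $(\rho,\varepsilon)$, so the proof of Theorem 1 applies.

Since $E|\tilde\varepsilon-\varepsilon|\le C\|\omega\|_2\|\zeta\|_2\lesssim r_n$, Step 1 of Section A.4 applies to $R$. It shows that $R$, $R'$ and $R''$ are $\tilde O(1)$, and it gives (A.8) and (A.9) with $(R,\varepsilon,1,\tau,R_*)$ in place of $(\hat\psi,e,\beta,\sigma,\psi_*)$. Also,
$$ER(\varepsilon)^2\ge\{ER'(\varepsilon)\}^2/I_\varepsilon\ge c.$$
As $\varepsilon$ is independent of $O$, properties (R1)–(R3) follow with $f=1$. The rest of Section A.4 then applies unchanged.

For the lower bound, use $\gamma_t$, $\alpha_t$ and $\xi_t$ from Section A.5 and keep the law of $\varepsilon$ fixed. By Lemma A.1(ii), applied to both errors, and dominated convergence, this family is differentiable in quadratic mean with score $\dot\ell(h,a,g)$. The last two paragraphs of Section A.5 finish the proof. □
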